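\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\wa}{w_{0}^{*}}
\newcommand{\Sxx}{\Sigma_{\mathbf{x}\mathbf{x}}}

\title{Elementary Proofs for the Identifiability of Linear Ordinary
Differential Equation Systems from One Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single trajectory of a linear ordinary differential equation (ODE) may or
may not determine the system matrix. Qiu, Xu, Soltanalizadeh and Wu gave two
main results on this question: a formula for all matrices that share a
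trajectory, and a theorem that their identifiability score tends to zero for
random symmetric systems of growing dimension $d$.

We prove the second result, under the original hypotheses, by rotating pairs
of coordinates at random. The argument needs no Gaussian variables and no
limit theorem. It gives the explicit bound $\pi^{2}E|\x_{0}|^{2}/d^{3}$ on the
mean square of the score, which is optimal up to the constant. The first
result is false as printed, because the formula omits some matrices. We give a
short direct proof of its correct form, and of the two identifiability
criteria that accompany it.
\end{abstract}

\section{Background and Introduction}

Linear ODE models are often fitted to experiments that can be run only once.
In the noise-free case, the data consist of one solution of
\begin{equation}\label{eq:ode}
  \dot{\x}(t)=A\x(t),\qquad \x(0)=\x_{0}\in\R^{d},\qquad 0\le t\le T,
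\end{equation}
where $T>0$ and the unknown $A$ lies in the space $M_{d\times d}$ of real
matrices. We write $\x(t)=e^{tA}\x_{0}$ for this solution, an apostrophe for
the transpose, and $|\cdot|$ for the Euclidean norm.

\begin{definition}
The \emph{$(A,\x_{0})$-unidentifiable class} is
\[
  [A]_{\x_{0}}:=\{B\in M_{d\times d}:\ e^{tB}\x_{0}=e^{tA}\x_{0}
  \text{ for all }t\in[0,T]\}.
\]
The matrix $A$ is \emph{identifiable at $\x_{0}$} if $[A]_{\x_{0}}=\{A\}$.
\end{definition}

Stanhope, Rubin and Swigon \cite{stanhope} showed that identifiability fails
exactly when $\x_{0}$ lies in a proper invariant subspace of $A$. Building on
this, Qiu and colleagues \cite{qiu} introduced the initial condition-based
identifiability score (ICIS). They stated a formula for $[A]_{\x_{0}}$ (their
Theorem 2.5), together with criteria for identifiability in terms of the ICIS
and of a Gram matrix (Theorems 2.4 and 3.2). They also showed that the ICIS of
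an orthogonally invariant symmetric system vanishes as $d\to\infty$
(Theorem 3.1). All our references to \cite{qiu} are to its arXiv version.

The proof of the high-dimensional theorem in \cite{qiu} reduces it to the
smallest coordinate of a random unit vector. It writes that vector as a
normalized Gaussian vector and obtains a Weibull limit from the
Fisher--Tippett--Gnedenko and Slutsky theorems. It then passes from weak
convergence to moments, a step that needs a uniform integrability estimate not
given there. The Gaussian representation also underlies earlier studies of the
smallest coordinate, by Rivin \cite{rivin} and by O'Rourke, Vu and Wang
\cite{ovw}. The shortest complete proof that we can assemble from the
literature combines this representation with the estimates of Gordon, Litvak,
Sch\"utt and Werner \cite{glsw} for minima of Gaussian variables, which rest on
an exponential tail bound.

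On the algebraic side, the closest work is that of Ulusarslan, Kilbertus and
Schneider \cite[Theorem 3.7]{uks}. For controlled systems, they describe all
models consistent with an informative experiment, using a block triangular
form adapted to a Krylov subspace. Our Theorem~\ref{thm:structure} is the
autonomous counterpart of their description, written in the coordinates of
\cite{qiu}, and we claim no priority for its statement. The ICIS criterion
itself is a form of the Popov--Belevitch--Hautus test \cite{hautus} for the
pair $(A,\x_{0})$.

In this paper, we first derive the three algebraic results from the equation
$(B-A)\x(t)\equiv0$. The printed formula for $[A]_{\x_{0}}$ cannot be proved,
since one of its two inclusions is false. We prove the other inclusion, give a
counterexample, and determine the whole class. The ingredients of this part
are textbook ones, and the gain lies in how few of them are needed.

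Secondly, we prove the high-dimensional theorem by an argument that we have
not seen elsewhere. It replaces the Gaussian representation, and all estimates
of Gaussian tails or extremes, by the inequality $\sin\alpha\le\alpha$ and one
polynomial integral. Complete proofs are in the Supplementary Text. They use
none of the results cited above.

\section{Identifiability at a Given Initial Condition}

\subsection{Real Jordan Form and the ICIS}

We adopt the setting of \cite{qiu}. A matrix $A$ with $d$ distinct complex
eigenvalues can be written as
\[
  A=Q\,\mathrm{diag}(J_{1},\dots,J_{K})\,Q^{-1},\qquad
  Q=(Q_{1}|\cdots|Q_{K})\in M_{d\times d}.
\]
Each $J_{k}$ is either a real number or a real block
$\left(\begin{smallmatrix}a_{k}&-b_{k}\\ b_{k}&a_{k}\end{smallmatrix}\right)$
with $b_{k}\ne0$, and $Q_{k}$ has one or two columns accordingly.

\begin{definition}
Write $\x_{0}=\sum_{k}Q_{k}w_{0,k}$, with each $w_{0,k}$ in $\R$ or $\R^{2}$.
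The \emph{ICIS} is $\wa(A,\x_{0}):=\min_{k}|w_{0,k}|$.
\end{definition}

Let $I_{0}$ be the diagonal matrix with ones on the blocks where $w_{0,k}=0$
and zeros elsewhere, and let $d_{0}$ be its rank.

\subsection{Structure of the Class and Two Criteria}

\begin{theorem}\label{thm:structure}
If $A$ has $d$ distinct eigenvalues, then for every $\x_{0}\in\R^{d}$,
\begin{equation}\label{eq:class}
  [A]_{\x_{0}}=\{A+QDI_{0}Q^{-1}:\ D\in M_{d\times d}\}.
\end{equation}
In particular, $A$ is identifiable at $\x_{0}$ if and only if
$\wa(A,\x_{0})\ne0$.
\end{theorem}

The next statement needs no assumption on the eigenvalues.

\begin{theorem}\label{thm:gram}
Let $\Sxx:=\int_{0}^{T}\x(t)\x(t)'\,dt$. For every $A$ and $\x_{0}$,
\[
  [A]_{\x_{0}}=\{A+M:\ M\in M_{d\times d},\ M\Sxx=0\}.
\]
In particular, $A$ is identifiable at $\x_{0}$ if and only if $\Sxx$ is
invertible.
\end{theorem}

Both theorems are proved in Section~\ref{sec:alg}.

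\begin{remark}
Theorem 2.5 of \cite{qiu} has $I_{0}DI_{0}$ in place of $DI_{0}$. That family
is contained in \eqref{eq:class}, and consists of the members of the class
that leave the range of $QI_{0}$ invariant. Its dimension is $d_{0}^{2}$,
whereas the class has dimension $dd_{0}$. The printed equality therefore fails
whenever $0<d_{0}<d$.
\end{remark}

\subsection{A Counterexample in Three Dimensions}

\begin{example}
Take the matrix of \cite[Example 1]{qiu} and one of its left eigenvectors:
\[
  A=\begin{pmatrix}0&1&-1\\2&0&0\\3&1&0\end{pmatrix},\qquad
  \ell=(1,-2,1),\qquad \ell A=-\ell.
\]
The other two eigenvalues are $(1\pm i\sqrt7)/2$. Let $\x_{0}\ne0$ satisfy
$\ell\x_{0}=0$, so that $d_{0}=1$. Then $\ell\x(t)=e^{-t}\ell\x_{0}=0$, and
hence $A+\uu\ell$ generates the same trajectory for \emph{every}
$\uu\in\R^{3}$. By \eqref{eq:class}, these matrices form the whole class. The
printed formula allows only those $\uu$ that are multiples of the right
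eigenvector $(1,-2,-1)'$.
\end{example}

\section{Identifiability in High Dimensions}

For symmetric $A$, the matrix $Q$ is taken to be orthogonal, as in
\cite{qiu}. The ICIS is then
\begin{equation}\label{eq:sym}
  \wa(A,\x_{0})=\min\{|\mathbf{q}'\x_{0}|:\ \mathbf{q}
  \text{ is a unit eigenvector of }A\}.
\end{equation}
Distinct eigenvalues are a standing assumption in \cite{qiu}. We can drop it
by taking \eqref{eq:sym} as the definition for all symmetric $A$. The score is
continuous on the open set where the eigenvalues are distinct. Elsewhere it is
zero, since an eigenspace of dimension at least two contains a unit vector
orthogonal to $\x_{0}$. In particular, it is measurable.

\begin{theorem}\label{thm:high}
Let $d\ge2$, and suppose that:
\begin{enumerate}
\item[(a)] $A$ is a random real symmetric $d\times d$ matrix, and $HAH'$ has
  the same law as $A$ for every orthogonal matrix $H$;
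\item[(b)] $\x_{0}$ is a random vector in $\R^{d}$, independent of $A$.
\end{enumerate}
Then
\begin{equation}\label{eq:bound}
  E\,\wa(A,\x_{0})^{2}\le\frac{\pi^{2}\,E|\x_{0}|^{2}}{d^{3}}.
\end{equation}
In particular, if $E|\x_{0}|^{2}/d^{3}\to0$ as $d\to\infty$, then the ICIS
tends to zero in $L^{2}$.
\end{theorem}

The last sentence is Theorem 3.1 of \cite{qiu}. The proof, in
Section~\ref{sec:high}, also explains the exponent. Group the eigenvectors
into about $d/2$ pairs, and project $\x_{0}$ onto the plane of each pair. One
of the projections falls within an angle of order $1/d$ of an eigenvector.
This plane is selected by its angle alone, so on average it carries a share of
order $1/d$ of $|\x_{0}|^{2}$. The squared angle and the share multiply to
$d^{-3}$.

\begin{remark}\label{rem:sharp}
If the eigenvalues of $A$ are almost surely distinct, then also
\[
  E\,\wa(A,\x_{0})^{2}\ge\frac{\pi\,E|\x_{0}|^{2}}{d(d+1)(d+2)};
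\]
see Section~\ref{sec:sharp}. For such ensembles \eqref{eq:bound} has the right
order, and the condition $E|\x_{0}|^{2}/d^{3}\to0$ is necessary as well as
sufficient.
\end{remark}

\section{Conclusions}

The algebraic results of \cite{qiu}, with the structure formula corrected,
follow from asking which matrices annihilate the trajectory. This removes the
classification of invariant subspaces, the appeal to \cite{stanhope}, and the
Wronskian and Vandermonde determinants used there. The high-dimensional
theorem follows from independent rotations of planes, with a bound of the
right order in every dimension. That argument uses the orthogonality of the
eigenvectors, so it does not settle the conjecture of \cite{qiu} on the
Ginibre ensemble.

\begin{thebibliography}{9}

\bibitem{stanhope}
S.~Stanhope, J.~Rubin, D.~Swigon, Identifiability of linear and
linear-in-parameters dynamical systems from a single trajectory, SIAM Journal
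on Applied Dynamical Systems 13 (2014) 1792--1815.

\bibitem{qiu}
X.~Qiu, T.~Xu, B.~Soltanalizadeh, H.~Wu, Identifiability analysis of linear
ordinary differential equation systems with a single trajectory,
arXiv:2103.05660 (2021).

\bibitem{rivin}
I.~Rivin, Spheres and minima, arXiv:math/0305252 (2003).

\bibitem{ovw}
S.~O'Rourke, V.~Vu, K.~Wang, Eigenvectors of random matrices: a survey,
arXiv:1601.03678 (2016).

\bibitem{glsw}
Y.~Gordon, A.~E.~Litvak, C.~Sch\"utt, E.~Werner, On the minimum of several
random variables, Proceedings of the American Mathematical Society 134 (2006)
3665--3675.

\bibitem{uks}
A.~Ulusarslan, N.~Kilbertus, N.~Schneider, Limits of learning linear dynamics
from experiments, arXiv:2605.12010 (2026).

\bibitem{hautus}
M.~L.~J.~Hautus, Controllability and observability conditions of linear
autonomous systems, Indagationes Mathematicae 31 (1969) 443--448.

\end{thebibliography}

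\bigskip
\begin{center}\textbf{\Large Supplementary Text}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs of the Algebraic Theorems}\label{sec:alg}

By uniqueness of solutions, $A+M$ generates $\x(t)$ from $\x_{0}$ exactly when
$\dot{\x}=(A+M)\x$. Since $\dot{\x}=A\x$, this says that
\begin{equation}\label{eq:key}
  A+M\in[A]_{\x_{0}}\quad\Longleftrightarrow\quad
  M\x(t)=0\ \text{ for all }t\in[0,T].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We claim that
\[
  M\x(t)=\sum_{k}MQ_{k}\,e^{tJ_{k}}w_{0,k}
\]
vanishes on $[0,T]$ if and only if $MQ_{k}=0$ whenever $w_{0,k}\ne0$.
Sufficiency is clear. For necessity, fix such a $k$, and let $p$ be the
product of the characteristic polynomials of the other blocks. Then
$p(J_{l})=0$ for $l\ne k$, and $p(J_{k})$ is invertible because the
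eigenvalues are distinct. Applying $p(d/dt)$ to the sum leaves
\[
  MQ_{k}\,e^{tJ_{k}}\uu\equiv0,\qquad \uu:=p(J_{k})w_{0,k}\ne0.
\]
The vector $e^{tJ_{k}}\uu$ is either a nonzero scalar, or a nonzero planar
vector turning at angular speed $b_{k}\ne0$. Its values thus span $\R$ or
$\R^{2}$, respectively. So $MQ_{k}=0$, as claimed.

The condition in the claim reads $MQ=MQI_{0}$, which holds exactly when
$M=QDI_{0}Q^{-1}$ for some $D$. With \eqref{eq:key}, this gives
\eqref{eq:class}. The class is a single point if and only if $I_{0}=0$, that
is, $\wa(A,\x_{0})\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
If $M\x(t)\equiv0$, then $M\Sxx=0$. Conversely, if $M\Sxx=0$, then
$\int_{0}^{T}|M\x(t)|^{2}\,dt=\mathrm{tr}(M\Sxx M')=0$, so $M\x(t)\equiv0$ by
continuity. Now use \eqref{eq:key}, and note that $M\Sxx=0$ has a nonzero
solution exactly when $\Sxx$ is singular.
\end{proof}

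\section{Proof of the High-dimensional Theorem}\label{sec:high}

We start with a lemma about one fixed vector.

\begin{lemma}\label{lem:spin}
Let $d\ge2$ and $n=\lfloor d/2\rfloor$. Let $R$ rotate the coordinate planes
$(1,2),\dots,(2n-1,2n)$ through independent uniform angles, and fix the last
coordinate if $d$ is odd. For every unit vector $\y\in\R^{d}$,
\[
  E\min_{i}(R\y)_{i}^{2}\le\frac{\pi^{2}}{d^{3}}.
\]
\end{lemma}

\begin{proof}
The projection of $R\y$ onto the $j$th plane has a nonrandom length $r_{j}$,
and $\sum_{j}r_{j}^{2}\le1$. We may assume that all $r_{j}>0$, since otherwise
the minimum is zero. Let $\alpha_{j}$ be the angle between this projection and
the nearer coordinate axis of its plane. The $\alpha_{j}$ are independent and
uniform on $[0,\pi/4]$, and one coordinate of $R\y$ has absolute value
$r_{j}\sin\alpha_{j}\le r_{j}\alpha_{j}$.

Choose the plane with the smallest angle, $\alpha:=\min_{j}\alpha_{j}$. Ties
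have probability zero, so by symmetry
$E(\alpha^{2}1_{\{\alpha_{j}=\alpha\}})=E\alpha^{2}/n$ for every $j$. Hence
\[
  E\min_{i}(R\y)_{i}^{2}
  \le\sum_{j=1}^{n}r_{j}^{2}\,E\big(\alpha^{2}1_{\{\alpha_{j}=\alpha\}}\big)
  \le\frac{E\alpha^{2}}{n}.
\]
Since $P(\alpha>\pi s/4)=(1-s)^{n}$ for $0\le s\le1$,
\[
  \frac{E\alpha^{2}}{n}
  =\frac{\pi^{2}}{16n}\int_{0}^{1}2s(1-s)^{n}\,ds
  =\frac{\pi^{2}}{2n(2n+2)(2n+4)}.
\]
The last denominator is at least $(d-1)(d+1)(d+3)\ge d^{3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
For fixed $\y\in\R^{d}$, put $f(\y):=E\,\wa(A,\y)^{2}$. By \eqref{eq:sym},
$\wa(HAH',H\y)=\wa(A,\y)$ for every orthogonal $H$, so (a) gives
$f(H\y)=f(\y)$. Since $f$ is also homogeneous of degree two,
$f(\y)=c|\y|^{2}$ for a constant $c$. By (b),
\begin{equation}\label{eq:c}
  E\,\wa(A,\x_{0})^{2}=c\,E|\x_{0}|^{2}.
\end{equation}

To bound $c$, let $U$ be uniform on the unit sphere and let $R$ be as in
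Lemma~\ref{lem:spin}, with $A$, $U$ and $R$ independent. For each fixed value
of $A$, with an orthogonal eigenvector matrix $Q$, we have
$\wa(A,U)^{2}\le\min_{i}(Q'U)_{i}^{2}$. The vectors $Q'U$ and $RU$ have the
same law, as both are uniform on the sphere. Therefore
\[
  c=E\,\wa(A,U)^{2}\le E\min_{i}(RU)_{i}^{2}\le\frac{\pi^{2}}{d^{3}},
\]
where the last step is Lemma~\ref{lem:spin} applied conditionally on $U$.
\end{proof}

\section{Sharpness of the Rate}\label{sec:sharp}

This section proves Remark~\ref{rem:sharp} and is not used elsewhere. The
computation is a standard one; compare \cite{glsw}. Let $Z\sim N(0,I_{d})$ be
independent of $A$. When the eigenvalues are distinct,
$\wa(A,Z)^{2}=\min_{i}(Q'Z)_{i}^{2}$, and $Q'Z\sim N(0,I_{d})$ for fixed $A$.
Thus \eqref{eq:c} gives $cd=E\min_{i}Z_{i}^{2}$. The density of $|Z_{1}|$ is
at most $a:=\sqrt{2/\pi}$, so
\[
  cd=\int_{0}^{\infty}2t\,P(|Z_{1}|>t)^{d}\,dt
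  \ge\int_{0}^{1/a}2t(1-at)^{d}\,dt=\frac{\pi}{(d+1)(d+2)}.
\]
Together with \eqref{eq:c}, this proves the remark. Inserting the Gaussian
tail bound $P(|Z_{1}|>t)\le e^{-at}$ used in \cite{glsw} into the same
integral would improve $\pi^{2}$ to $\pi$ in \eqref{eq:bound}. This constant
factor is all that the rotation argument gives up.

\end{document}
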